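# The Price of Fitting on the Whole Trial: Minimax Model Selection for Treatment Assignment

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the choice among $M$ uplift models fitted on the same complete randomized trial, when the goal is a large Area Under the Uplift Curve ($AUUC$) on future individuals. It has been proposed that this choice be made without validation data. We determine what this costs for arbitrary learners. In a trial of fixed size with $\nu$ expected responders, the minimax regret is of order $(\log M)^{1/4}\nu^{-1/8}$. The rate is exact for bounded outcomes whose response probabilities are at most a constant times their average. For sufficiently rare binary outcomes it is exact up to a logarithm. The lower bound holds even if the selector knows the learners and the covariate distribution and has unlimited computing power. In contrast, a small hold-out padded with blank records has regret $O((\log M)^{1/3}\nu^{-1/6})$ against the same benchmark. In the worst case, no generalization bound or cross-validation scheme that chooses among full-data fits can match this hold-out.

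## 1 Introduction

A clinic or an advertiser with a limited budget wants to treat the individuals who gain most from treatment. The usual procedure has three steps: run a randomized trial, fit several models of the individual treatment effect and keep one, then rank the next cohort with it. Candidates are compared by $AUUC$ (Rzepakowski & Jaroszewicz, 2010).

The second step involves a conflict. Responders are scarce, so one would like to train on all of them, but then none is left to judge the result. The paper *Optimization of Treatment Assignment with Generalization Guarantees* (Anonymous; see also Betlei et al., 2020) proposes to fit every candidate on the whole trial and to keep the one with the best generalization bound. It reports results close to those of cross-validation, and also applies the method to neural networks.

This raises a question that does not depend on any particular bound. If the best possible criterion were available, would fitting on everything be as good as holding data out? We show that for general learners it would not. Our contributions are the following.

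1. We prove that every rule for selecting among full-data fits can have regret of order $(\log M)^{1/4}\nu^{-1/8}$. This is the main result (Section 3.2).
2. We show that black-box rules limited to $k$ refits can also lose order $(k+1)^{-1/2}$, however large the trial is (Section 3.3).
3. We give a hold-out procedure with a strictly better exponent, and a selection rule that attains both lower bounds (Section 4).
4. We deduce the minimax rate and a polynomial separation between the two ways of using a trial (Section 5).

Complete proofs are in the appendix.

## 2 Related Works

### 2.1 Evaluation metric

A record is $(X,T,Y)$. The covariates $X$ have law $\mu$, the treatment $T\in\{0,1\}$ is an independent fair coin, and $Y\in[0,1]$ is a conversion or an amount spent. A *responder* has $Y\neq0$. Let $\rho$ be a known upper bound on $\mathbb P(Y\ne0)$. For a score $f$, define its centered rank $r_f(x)=\mathbb E_{X'\sim\mu}\,\mathrm{sign}(f(x)-f(X'))$ and

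$$AUUC(f)=\rho^{-1}\,\mathbb E\big[(2T-1)\,Y\,r_f(X)\big]\in[-1,1].\tag{1}$$

For binary outcomes this is the population version of Equation 1 of the source paper, up to a factor independent of $f$. In its notation, $2\bar y_TAUL_T-\bar y_T=\mathbb E[Yr_f(X)\mid T=1]$, and likewise for controls. Under the assumptions of Section 3.1, the factor lies in $[1/2,1]$ when $\mathbb P(Y=1)=\rho$.

### 2.2 Model selection methods

Kearns et al. (1997) showed that a class of penalty-based rules can fail where hold-out validation succeeds. Nikolaou (2026) compares training-data criteria with cross-validation empirically. Nachum et al. (2026) bound the error of $k$-fold cross-validation from below, and Wainwright (2025) obtains risk bounds for black-box regression by refitting. These works concern particular families of criteria. Theorem 1 covers all criteria.

### 2.3 Limits of generalization bounds

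The closest work is that of Gastpar et al. (2024a; 2024b). They show that the risk of some learners cannot be estimated from noiseless training data, and they characterize estimability by a posterior variance. Elder (2016) uses error-correcting codes to produce a posterior with large uncertainty in one direction. Luo & Barber (2024) prove limits for black-box tests of a learner's expected risk. Talwar (2026) studies evaluation with neither fresh data nor access to training.

Constructions that place the sample size exactly at a decoding threshold do not transfer to a trial, because the number of responders fluctuates by $\sqrt\nu$. Our construction stays ambiguous throughout that range.

We borrow several ideas. The lower bound uses superposition codes (Joseph & Barron, 2012) and the instability of least squares near interpolation (Hastie et al., 2022). It also uses the telescoping argument of the pinning lemma (Montanari, 2008), and averaging over disorder in the manner of Wegner (1981) and Minami (1996). The upper bounds combine sample amplification (Axelrod et al., 2020), progressive validation (Blum et al., 1999) and multiplicative weights (Hardt & Rothblum, 2010).

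## 3 Analysis and Lower Bounds

### 3.1 Selection objective

Fix $\rho\le1/4$ and $\kappa\ge2$. Let $\mathcal P(\mu,\rho,\kappa)$ be the set of laws of a record with

$$\mathbb P(Y\ne0)\le\rho,\qquad \mathbb P(Y\neq0\mid X,T)\le\min\{1/2,\kappa\rho\}.$$

We take $\mu$ to be known, as it is when covariates are available for the whole customer base. The trial is $S\sim P^n$.

A *learner* $\mathcal A$ is any measurable, possibly randomized map from a dataset to $M\geq2$ scores. It may represent $M$ algorithms or $M$ hyperparameter values. Write $(f_1,\dots,f_M)=\mathcal A(S)$. A procedure that deploys $\hat f$ has regret

$$\mathrm{Reg}=\mathbb E\Big[\max_{j\le M}AUUC(f_j)\Big]-\mathbb E\big[AUUC(\hat f)\big].\tag{2}$$

A *selector* is a procedure that deploys one of $f_1,\dots,f_M$. Throughout,

$$\nu=n\rho,\qquad L=\ln(2M),\qquad \Delta=L/\sqrt\nu .$$

The letters $c,C$ denote positive absolute constants that may change from line to line.

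### 3.2 A lower bound for every selector

**Theorem 1.** *There are absolute constants $c,\nu_0>0$ with the following property. For all $M\ge2$, $\rho\le1/4$ and $n$ with $\nu\ge\nu_0$, there are a law $\mu$ and a deterministic learner $\mathcal A$ such that every selector, even one designed for $\mu$ and $\mathcal A$, satisfies*

$$\sup_{P\in\mathcal P(\mu,\rho,2)}\mathrm{Reg}\ \ge\ c\,\min\{1,\Delta^{1/4}\}.$$

*If $\rho\le\nu^{-3}$, the same statement holds with the supremum taken over the binary-outcome laws in $\mathcal P(\mu,\rho,\nu^2)$.*

The proof has two parts. The first superposes $K$ weak signals in $m$ observations. If $m\lesssim K^2\log M$, then with constant probability one signal can be narrowed down to $M$ candidates but cannot be identified.

The second part adds a linear nuisance with about $\nu-3\sqrt\nu$ coefficients. It absorbs all but $m\asymp\sqrt\nu$ of the responders, and every candidate fits the absorbed part equally well. Near interpolation, however, the signals are amplified into the prediction error, so the right candidate still gains order $K^{-1/2}$ in $AUUC$. Taking $K^2\log M\asymp\sqrt\nu$ gives the rate.

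For $M=2$, selecting the larger of two estimates has regret at most the sum of their expected absolute errors. So there is also a single learning algorithm whose realized $AUUC$ cannot be estimated from its training set with worst-case error below $c\nu^{-1/8}$.

### 3.3 A lower bound for few refits

A *black-box selector with $k$ refits* receives $\mu$, $S$ and the fitted scores. It may call $\mathcal A$ on $k$ further datasets of its choice, each time with fresh internal randomness. It has no other knowledge of $\mathcal A$. Selection by a bound computed from the data and the fitted models has $k=0$. Selection by $k$-fold cross-validation, followed by deployment of the full-data fit, has $k$ refits.

**Proposition 1.** *For all $n$, $\rho\le1/4$, $M\ge2$ and every black-box selector with $k$ refits, there are $\mu$, $\mathcal A$ and a binary-outcome $P\in\mathcal P(\mu,\rho,2)$ with $\mathrm{Reg}\ge c/\sqrt{k+1}$.*

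The proof pairs a useful score with a decoy that agrees with it on the sample.

## 4 Proposed Approach

Both of our procedures use the same operation. A *blank* is a record with $X\sim\mu$, a fair $T$ and $Y=0$. To *blank $q$ records* of $S$, choose $q$ positions uniformly at random and put independent blanks there. Call the result $S^\circ$.

Fit $(f_1^\circ,\dots,f^\circ_M)=\mathcal A(S^\circ)$ and evaluate these scores on the removed records:

$$\hat u_j=\mathrm{clip}_{[-1,1]}\Big(\frac1{q\rho}\sum_{i\text{ removed}}(2T_i-1)\,Y_i\,r_{f_j^\circ}(X_i)\Big).\tag{3}$$

If $q\rho\ll\sqrt\nu$, the missing responders are hidden by the natural fluctuation of their number. No learner can then tell $S^\circ$ from an untouched trial.

### 4.1 Padded hold-out

**Theorem 2.** *Suppose $\Delta\le1$. Blank $q=\lceil L\Delta^{-2/3}/\rho\rceil$ records and deploy the $f_j^\circ$ with the largest $\hat u_j$. For every $\mathcal A$, every $\kappa$ and every $P\in\mathcal P(\mu,\rho,\kappa)$,*

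$$\mathrm{Reg}\le15\,\Delta^{1/3}.$$

The benchmark is still the best full-data fit in (2). The procedure calls $\mathcal A$ once and removes $O((L\nu)^{1/3})$ responders on average.

### 4.2 Model selection among full-data fits

We now give a selector that shows the exponent in Theorem 1 to be exact. Integrals are taken with respect to the law of $(X,T)$. Put

$$\phi_f(x,t)=(2t-1)r_f(x),\qquad p(x,t)=1+\rho^{-1}\mathbb E[Y\mid X=x,T=t].$$

Since $\int\phi_f=0$, we have $AUUC(f)=\int p\phi_f$.

We define randomized estimates $\theta_i(S)$ of $p$ recursively, starting from $\theta_0\equiv1$. To compute $\theta_{i+1}(S)$:

1. Blank $q$ records. Compute $\theta=\theta_i(S^\circ)$, the scores $f_j^\circ$ and the estimates (3).
2. Let $d_j=\hat u_j-\int\theta\phi_{f_j^\circ}$. Choose $j$ maximizing $|d_j|$ and set $\theta'=\theta\exp(d_j\phi_{f_j^\circ}/4)$.
3. Return $\theta''=\max\{1,a\theta'\}$, where $a\in(0,1]$ is the largest value with $\int\theta''\le2$.

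The selector draws $I$ uniformly from $\{0,\dots,k\}$ and deploys the $f_j$ with the largest $\widehat{AUUC}_j=\int\theta_I(S)\phi_{f_j}$. It uses at most $k$ refits.

**Theorem 3.** *For a choice of $q$ depending only on $n,\rho,\kappa,M$, every $\mathcal A$ and every $P\in\mathcal P(\mu,\rho,\kappa)$ satisfy*

$$\mathbb E\max_j\big|\widehat{AUUC}_j-AUUC(f_j)\big|\le C\Big(\sqrt{\frac{\ln\kappa}{k+1}}+(\Delta\ln\kappa)^{1/4}\Big).$$

*The regret is at most twice this quantity.*

The proof shows that a large error at depth $i$ lowers a bounded entropy potential at depth $i+1$.

## 5 Tightness and Comparison of the Methods

**Corollary 1.** *Let $\kappa\geq2$ be a constant and $\nu\ge\nu_0$. The minimax regret of black-box selectors with $k$ refits, over all $\mu$, $\mathcal A$ and $P\in\mathcal P(\mu,\rho,\kappa)$, is of order*

$$\min\Big\{1,\ \frac1{\sqrt{k+1}}+\frac{(\ln M)^{1/4}}{\nu^{1/8}}\Big\}.$$

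*For selectors with full knowledge of $\mathcal A$, the same holds without the term in $k$.*

*Proof.* Combine Theorem 1, Proposition 1 and Theorem 3, and note that regret never exceeds 2. ∎

For $\Delta\le1$ and constant $\kappa$, the comparison is as follows.

| Procedure | Calls to $\mathcal A$ | Worst-case regret |
|---|---|---|
| Best criterion using only the data and the fitted models | $1$ | $\Theta(1)$ |
| Best selector with $k$ refits | $k+1$ | $\Theta((k+1)^{-1/2}+\Delta^{1/4})$ |
| Best selector of any kind | unlimited | $\Theta(\Delta^{1/4})$ |
| Padded hold-out | $1$ | $O(\Delta^{1/3})$ |

To reach a small regret $\varepsilon$, selection among full-data fits needs order $(\ln M)^2/\varepsilon^8$ responders. The padded hold-out needs at most order $(\ln M)^2/\varepsilon^6$.

The separation also holds on a single instance. Take the learner of Theorem 1 and $\Delta$ below a small absolute constant. For every selector there is then a $P$ on which the padded hold-out has expected $AUUC$ larger than the selector's by at least $c\Delta^{1/4}$.

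## 6 Conclusion and Future Works

For arbitrary learners, deploying a model fitted on the whole trial has a price of order $\nu^{-1/8}$, and a small hold-out does polynomially better. This is a worst-case statement, and the hard instances have very many covariates and computationally expensive learners. It does not contradict good performance of bounds on small linear classes. It shows that any faster guarantee must use structure of that kind.

Two questions are not settled here. Our binary version of Theorem 1 requires very rare responses, so the rate for binary outcomes with constant $\kappa$ remains open. We also do not know whether the exponent $1/3$ is optimal among procedures that may deploy any score.

## References

Anonymous. Optimization of treatment assignment with generalization guarantees. Manuscript under double-blind review.

B. Axelrod, S. Garg, V. Sharan, and G. Valiant. Sample amplification: Increasing dataset size even when learning is impossible. *ICML*, 2020.

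A. Betlei, E. Diemert, and M.-R. Amini. Treatment targeting by AUUC maximization with generalization guarantees. arXiv:2012.09897, 2020.

A. Blum, A. Kalai, and J. Langford. Beating the hold-out: Bounds for K-fold and progressive cross-validation. *COLT*, 1999.

S. Elder. Challenges in Bayesian adaptive data analysis. arXiv:1604.02492, 2016.

M. Gastpar, I. Nachum, J. Shafer, and T. Weinberger. Fantastic generalization measures are nowhere to be found. *ICLR*, 2024a.

M. Gastpar, I. Nachum, J. Shafer, and T. Weinberger. Which algorithms have tight generalization bounds? arXiv:2410.01969, 2024b.

M. Hardt and G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. *FOCS*, 2010.

T. Hastie, A. Montanari, S. Rosset, and R. J. Tibshirani. Surprises in high-dimensional ridgeless least squares interpolation. *Annals of Statistics*, 2022.

A. Joseph and A. Barron. Least squares superposition codes of moderate dictionary size are reliable at rates up to capacity. *IEEE Transactions on Information Theory*, 2012.

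M. Kearns, Y. Mansour, A. Ng, and D. Ron. An experimental and theoretical comparison of model selection methods. *Machine Learning*, 1997.

Y. Luo and R. F. Barber. The limits of assumption-free tests for algorithm performance. arXiv:2402.07388, 2024.

N. Minami. Local fluctuation of the spectrum of a multidimensional Anderson tight binding model. *Communications in Mathematical Physics*, 1996.

A. Montanari. Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 2008.

I. Nachum, R. Urbanke, and T. Weinberger. Minimax limits of k-fold cross-validation via majority. arXiv:2605.25859, 2026.

N. Nikolaou. Can we skip validation? A cross-family, cost-aware study of generalization measures for model selection. arXiv:2612.00586, 2026.

P. Rzepakowski and S. Jaroszewicz. Decision trees for uplift modeling. *ICDM*, 2010.

K. Talwar. Toward a theory of evaluability. arXiv:2611.10996, 2026.

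D. von Rosen. Moments for the inverted Wishart distribution. *Scandinavian Journal of Statistics*, 1988.

M. J. Wainwright. Wild refitting for black box prediction. arXiv:2506.21460, 2025.

F. Wegner. Bounds on the density of states in disordered systems. *Zeitschrift für Physik B*, 1981.

## Appendix A: Proofs of the Lower Bounds

### A.1 A decoding problem that stays ambiguous

In this subsection logarithms are in base 2. Fix integers $K\ge2$, $\omega\ge3$ and $1\le m\le K^2\omega$, and put $H=10K\omega$. Make the following draws, each with fresh randomness.

- Draw $v$ uniformly from $\{K,\dots,2K-1\}$, and $h_1,\dots,h_K$ uniformly from $\{1,\dots,H\}$.
- For each $b\le K$, draw a *book* of $2^{h_b}$ codewords $x_{b,s}\sim N(0,I_m)$.
- For each $b$, let $s_b=*$ with probability $1/2$. Otherwise let $s_b$ be a uniform index in book $b$.

Let $\xi_b=x_{b,s_b}$, or a fresh $N(0,I_m)$ vector if $s_b=*$. With a further $\xi_0\sim N(0,I_m)$, the observer sees $v$, the books and

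$$R=\xi_1+\dots+\xi_K+\sqrt v\,\xi_0 .$$

For a codeword index $s$, call the pair $(b,s)$ *true* if $s=s_b$ and *false* otherwise. Let $\Lambda$ be the list of pairs whose posterior odds of being true lie in $[2^{-3\omega},2^{-\omega}]$.

**Lemma 1.** *There are absolute constants $c_0,\omega_0>0$ such that, for $\omega\ge\omega_0$, with probability at least $c_0$ the list $\Lambda$ contains a true pair and $|\Lambda|\le2^{4\omega}$.*

*Proof.* Let $E_b$ be the event that $s_b\ne*$ and $(b,s_b)\in\Lambda$, and let $N_\Lambda=\sum_b\mathbb 1_{E_b}$. We use twice the fact that an information density $\ell$ satisfies $\mathbb E2^{-\ell}\le1$. It follows that $\mathbb P(\ell<-t)\le2^{-t}$ and $\mathbb E\ell_-\le2$.

*First moment.* Let $\mathcal C$ consist of $v$ and books $2,\dots,K$. Let $g(R\mid x)$ be the density of $R$ given $\mathcal C$ and $\xi_1=x$, and let $g(R)$ be its average over $x\sim N(0,I_m)$. Put $\ell=\log[g(R\mid\xi_1)/g(R)]$. Revealing $\xi_2,\dots,\xi_K$ can only add information about $\xi_1$, so

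$$\mathbb E\ell=I(\xi_1;R\mid\mathcal C)\le\tfrac m2\log(1+1/K)\le K\omega.\tag{4}$$

Hence $\mathbb E\ell_+\le2K\omega$ and $\mathbb P(-2\le\ell\le8K\omega)\ge1/2$.

The triple $(\mathcal C,\xi_1,R)$ is independent of $h_1$, $s_1$ and the false codewords of book 1, taken together. When $s_1\neq*$, the posterior odds of the true pair equal $2^{\ell-h_1-1}/\zeta$, where

$$\zeta=\frac12+2^{-h_1-1}\sum_{s\ne s_1}\frac{g(R\mid x_{1,s})}{g(R)}.$$

Given $(\mathcal C,\xi_1,R,h_1,s_1)$, each ratio in this sum has mean 1. So $\zeta\in[1/2,2]$ with conditional probability at least $1/2$. In that case $E_1$ holds whenever

$$\ell+\omega\le h_1\le\ell+3\omega-2.$$

If $-2\le\ell\le8K\omega$, this interval lies in $[1,H]$ and contains at least $\omega$ integers. Therefore $\mathbb P(E_1)\ge\omega/(8H)$, and $\mathbb EN_\Lambda\ge1/80$.

*Interaction of two books.* Now let $\mathcal C$ consist of $v$ and books $3,\dots,K$. Let $g(R\mid x,x')$ be the density of $R$ given $\mathcal C$, $\xi_1=x$ and $\xi_2=x'$. A dot denotes averaging an argument over $N(0,I_m)$, and $g(R)=g(R\mid\cdot,\cdot)$. Define

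$$\ell_1=\log\frac{g(R\mid\xi_1,\cdot)}{g(R)},\qquad \ell_2=\log\frac{g(R\mid\cdot,\xi_2)}{g(R)},\qquad J=\log\frac{g(R\mid\xi_1,\xi_2)}{g(R)}-\ell_1-\ell_2 .$$

Then $J$ is the information density of $\xi_1$ and $\xi_2$ given $(R,\mathcal C)$. Put

$$\iota(u)=I\big(\xi_1;\ \xi_1+\xi_3+\dots+\xi_K+\sqrt u\,\xi_0\ \big|\ \text{books }3,\dots,K\big).$$

Given $\mathcal C$, the vector $\xi_2$ is independent Gaussian noise. The chain rule therefore gives $\mathbb E[J\mid v]=\iota(v)-\iota(v+1)$. The average over $v$ telescopes, and $\iota(K)\le K\omega$ as in (4). Thus

$$\mathbb EJ\le\iota(K)/K\le\omega,\qquad \mathbb E|J|\le\omega+4\le3\omega.\tag{5}$$

*Second moment.* Suppose $s_1,s_2\ne*$, and put $a_b=\ell_b-h_b-1$. Split the possible values of the first two indices into four classes: neither is correct, only the first is, only the second is, or both are. Their posterior masses are proportional to

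$$\zeta_0,\qquad2^{a_1}\zeta_1,\qquad2^{a_2}\zeta_2,\qquad2^{a_1+a_2+J}.$$

Each $\zeta_i$ is at least $1/4$, because of the term in which every incorrect index equals $*$. Averaging over the false codewords shows that each $\zeta_i$ has mean at most 1 given

$$\mathcal G=(\mathcal C,R,\xi_1,\xi_2,h_1,h_2,s_1,s_2).$$

Let $G=\lceil\log(4\max\{1,\zeta_0,\zeta_1,\zeta_2\})\rceil$. By Markov's inequality, $\mathbb P(G=t\mid\mathcal G)\le24\cdot2^{-t}$.

Put $F(a)=\log[(1+2^{a+J})/(1+2^a)]$, so that $|F|\le|J|$. The log-odds of the two true pairs are within $G$ of $a_1+F(a_2)$ and $a_2+F(a_1)$ respectively. On $E_1\cap E_2\cap\{G=t\}$ we thus have

$$|a_2|\le3\omega+t+|J|,\qquad|a_1+F(a_2)|\le3\omega+t.$$

These conditions are $\mathcal G$-measurable. The pair $(h_1,h_2)$ is uniform and independent of $(\ell_1,\ell_2,J)$. Counting the admissible values of $h_2$, then those of $h_1$, and using (5), we get

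$$\mathbb P(E_1\cap E_2)\le\frac1{H^2}\sum_{t\ge2}24\cdot2^{-t}(6\omega+2t+1)(6\omega+2t+1+2\mathbb E|J|)\le\frac C{K^2}.$$

*Conclusion.* We have shown $\mathbb EN_\Lambda^2\le\mathbb EN_\Lambda+C$. This implies $\mathbb EN_\Lambda\le C$. Together with the first moment bound it also implies

$$\mathbb P(N_\Lambda\ge1)\ge(\mathbb EN_\Lambda)^2/\mathbb EN_\Lambda^2\ge2c_0$$

for an absolute $c_0>0$. Every listed pair is true with posterior probability at least $2^{-3\omega-1}$, so $\mathbb E|\Lambda|\le2^{3\omega+1}\mathbb EN_\Lambda$. Hence $\mathbb P(|\Lambda|>2^{4\omega})\le C2^{-\omega}\le c_0$ for large $\omega$. ∎

We take $\omega_0$ to be an integer large enough that also $2^{-\omega_0}\le c_0/2$.

### A.2 Amplification near interpolation

Let $\omega_0\le\omega\le c_1\sqrt\nu$, where $c_1$ is a small absolute constant. Set

$$d=\lfloor\nu-3\sqrt\nu\rfloor,\qquad\lambda=\nu^{1/4},\qquad K=\big\lceil(6\sqrt\nu/\omega)^{1/2}\big\rceil .$$

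Draw $v$, $h=(h_b)$ and $(s_b)$ as in A.1. The values $(v,h)$ are public. Independently draw $\beta\sim N(0,\sigma_0^2I_d)$, for any fixed $\sigma_0\ge\sqrt\nu$.

These parameters define a law $Q$ for $(U,W,V)$. The vectors $U\in\mathbb R^d$ and $W=(W_{b,s})_{b\le K,\,s\le2^{h_b}}$ have independent standard normal entries, and

$$V=\langle\beta,U\rangle+K^{-1/2}\sum_{b:\,s_b\ne*}W_{b,s_b}+N(0,\sigma^2),\qquad\sigma^2=\frac{v+|\{b:s_b=*\}|}K\ge1 .$$

Under $Q$, the variable $V-\langle\beta,U\rangle$ is independent of $U$ and has law $N(0,1+v/K)$.

The observer receives $N\sim\mathrm{Bin}(n,\rho)$ independent draws from $Q$. Let $\hat\beta$ be the minimum-norm least squares estimate from regressing $V$ on $U$ alone, and put $z=(\hat\beta-\beta)/\lambda$. For $z,e\in\mathbb R^d$ define

$$\Psi(z,e)=\mathbb E_U\big[\sin\langle z,U\rangle\sin\langle e,U\rangle\big]=\exp\Big(-\frac{\|z\|^2+\|e\|^2}2\Big)\sinh\langle z,e\rangle .$$

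**Lemma 2.** *If $\nu$ is large enough and $c_1$ is small enough, the observer can compute vectors $e_1,\dots,e_{2^{4\omega}}$ such that every randomized choice $\hat\jmath$ based on the observations satisfies*

$$\mathbb E\Big[\max_j\Psi(z,e_j)-\Psi(z,e_{\hat\jmath})\Big]\ge c\,(\omega/\sqrt\nu)^{1/4}.$$

*Proof.* If $|N-\nu|>2\sqrt\nu$, set every $e_j=0$. By Chebyshev's inequality this has probability at most $1/4$. Fix any other value of $N$. Then $m=N-d$ lies in $[\sqrt\nu,6\sqrt\nu]$, so $m\le K^2\omega$.

*Splitting the data.* Let $\mathbf U$ be the $N\times d$ design matrix and $\mathbf U^+$ its pseudo-inverse. Let $w_{b,s}\in\mathbb R^N$ collect the observations of $W_{b,s}$. The response vector is

$$\mathbf V=\mathbf U\beta+K^{-1/2}(y_1+\dots+y_K+\sqrt v\,y_0).$$

Here $y_b=w_{b,s_b}$ if $s_b\ne*$, and the remaining $y_b$ are fresh standard Gaussian vectors.

Choose, as a function of $\mathbf U$, an $m\times N$ matrix $O$ with orthonormal rows and $O\mathbf U=0$. Put

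$$x_{b,s}=Ow_{b,s},\qquad R=\sqrt K\,O\mathbf V,\qquad e_{b,s}=\mathbf U^+w_{b,s}/\lambda,\qquad\Sigma=(\mathbf U^\top\mathbf U)^{-1}/\lambda^2 .$$

The codewords $x_{b,s}$ and the vector $R$ form exactly the problem of Lemma 1, independently of $\mathbf U$. If $|\Lambda|\le2^{4\omega}$, output the $e_{b,s}$ with $(b,s)\in\Lambda$ and pad with zero vectors. Otherwise output only zeros.

Given $\mathbf U$, the images of a standard Gaussian vector under $O$ and $\mathbf U^+$ are independent. Conditionally on $\mathbf U$ and on the whole decoding problem, including its hidden variables, we therefore have the following.

- The $e_{b,s}$ are independent with law $N(0,\Sigma)$.
- The vector $z$ has law $N(0,(1+v/K)\Sigma)$ and is independent of the $e_{b,s}$ of all false pairs.
- If $e_*$ is the vector of the first true pair in $\Lambda$, then $z=e_*/\sqrt K+z'$, where $z'$ is centered Gaussian, independent of $e_*$, with covariance at most $3\Sigma$.

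*Geometry.* We use three standard facts about inverse Wishart matrices (see von Rosen, 1988). The reciprocal of a diagonal entry of $(\mathbf U^\top\mathbf U)^{-1}$ is $\chi^2_{m+1}$, and for $m>3$,

$$\mathbb E\,\mathrm{tr}(\mathbf U^\top\mathbf U)^{-1}=\frac d{m-1},\qquad\mathbb E\,\mathrm{tr}(\mathbf U^\top\mathbf U)^{-2}=\frac{d(N-1)}{m(m-1)(m-3)}.$$

The first fact and the Cauchy–Schwarz inequality give $\mathbb E[1/\mathrm{tr}\,\Sigma]\le\lambda^2(m+1)/d\le C$. The other two give $\mathbb E\,\mathrm{tr}\,\Sigma\le C$ and $\mathbb E\,\mathrm{tr}\,\Sigma^2\le C/\sqrt\nu$.

Under the conditioning above, $\mathbb E\|z\|^2\le3\,\mathrm{tr}\,\Sigma$. The variable $\|e_*\|^2$ has mean $\mathrm{tr}\,\Sigma$ and variance $2\,\mathrm{tr}\,\Sigma^2$. Also $\mathbb E\langle z',e_*\rangle^2\le3\,\mathrm{tr}\,\Sigma^2$. Conditioning further on $z$ and applying the Gaussian maximal inequality to the at most $2^{4\omega}$ false outputs gives

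$$\mathbb E\max_{j\text{ false}}|\langle z,e_j\rangle|\le C\sqrt{\omega\,\mathrm{tr}\,\Sigma^2}.$$

Note that $\sqrt\omega\,\nu^{-1/4}\le C/K$. By the inequalities of Markov and Chebyshev, for large $\nu$ and outside an event of probability $c_0/4$, whenever a true pair is output we have

$$\|z\|\le C,\qquad c\le\|e_*\|^2\le C,\qquad|\langle z',e_*\rangle|\le\frac CK,\qquad\max_{j\text{ false}}|\langle z,e_j\rangle|\le\frac CK.\tag{6}$$

Taking $c_1$ small makes $K$ larger than any prescribed constant. Then (6) gives $\Psi(z,e_*)\ge c/\sqrt K$, while every false or zero output has $|\Psi|\le C/K$. The gap between them is at least $c/\sqrt K$.

*The choice fails.* The observations are equivalent to $(\mathbf U,(x_{b,s}),R,(e_{b,s}),\hat\beta)$. Given all the random variables other than $\beta$, $\mathbf V$ and $\hat\beta$, the law of $\hat\beta$ is $N(\lambda z,\sigma_0^2I_d)$.

Replace $\hat\beta$ by an independent $N(0,\sigma_0^2I_d)$ vector, keeping $z$ unchanged. This changes the joint law of the observations, the indices and $z$ by at most $\lambda\,\mathbb E\|z\|/\sigma_0\le C\nu^{-1/4}$ in total variation.

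After the replacement, the posterior of $(s_b)$ is that of Lemma 1. The chosen output is therefore a true pair with probability at most $2^{-\omega}\le c_0/2$. So with probability at least $c_0-c_0/2-c_0/4$, a true pair is output, the chosen output is not true, and (6) holds.

In the original experiment this event has probability at least $c_0/8$ for large $\nu$. The loss is always nonnegative, and it is at least $c/\sqrt K$ on this event. Since $K^{-1/2}\ge c(\omega/\sqrt\nu)^{1/4}$, the lemma follows. ∎

### A.3 Proof of Theorem 1

First suppose $M\ge M_0:=2^{4\omega_0}$, and take

$$\omega=\min\big\{\lfloor\tfrac14\log_2M\rfloor,\ \lfloor c_1\sqrt\nu\rfloor\big\}.$$

For large $\nu$, the bound of Lemma 2 is at least $c\min\{1,\Delta^{1/4}\}$, which is at least $c\nu^{-1/8}$. We build $2^{4\omega}$ scores and repeat one of them to reach $M$.

In both constructions below, controls have $Y=0$, and $X$ contains an independent coordinate $Z$ that is uniform on $[-1,1]$. Given a function $g_j$ of the other coordinates with $|g_j|\le1$, the score is $f_j=\mathrm{sign}(g_j-Z)$. It averages to $g_j$ over $Z$, and $r_{f_j}=(f_j-\mathbb Ef_j)/2$ almost surely. Put

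$$\alpha=\exp\Big(-\frac{1+v/K}{2\lambda^2}\Big),$$

which is at least $1/2$ for large $\nu$.

*Bounded outcomes.* Let $X=(U,W,Z)$. For $0<\eta\le1/4$, with $\Phi$ the standard normal distribution function, define

$$\psi(t)=\eta\Big\lfloor\frac{2+\cos(t/\lambda)}{4\eta}\Big\rfloor+\eta\,\Phi(t).$$

This function takes values in $(0,1)$ and is within $\eta$ of $(2+\cos(t/\lambda))/4$. It is injective, since the fractional part of $\psi(t)/\eta$ is $\Phi(t)$.

A treated individual responds with probability $2\rho$. In that case $Y=\psi(V)$, with $V$ drawn from $Q(\cdot\mid U,W)$. This law belongs to $\mathcal P(\mu,\rho,2)$. The responders provide exactly the sample of Lemma 2, and the rest of the trial is ancillary.

The learner uses

$$g_j=\sin(\langle\hat\beta,U\rangle/\lambda)\,\sin\langle e_j,U\rangle .$$

By (1), $AUUC(f_j)=\frac12\mathrm{Cov}_Q(\psi(V),g_j)$. We have $\mathbb E[\cos(V/\lambda)\mid U]=\alpha\cos(\langle\beta,U\rangle/\lambda)$, so the product formula for sine and cosine gives

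$$AUUC(f_j)=\frac\alpha{16}\Big[\Psi(z,e_j)+\Psi(z+2\beta/\lambda,e_j)\Big]+O\Big(\eta+e^{-\|\beta\|^2/(2\lambda^2)}\Big).$$

When $|N-\nu|\le2\sqrt\nu$, the vectors $z$ and $e_j$ do not depend on $\beta$. Otherwise all $e_j$ vanish. As $\sigma_0\to\infty$ and $\eta\to0$, bounded convergence therefore gives

$$\mathbb E\max_j\Big|AUUC(f_j)-\frac\alpha{16}\Psi(z,e_j)\Big|\to0 .$$

Lemma 2 is uniform in $\sigma_0$. So for suitable finite $\sigma_0$ and positive $\eta$, every selector has average regret at least $c\min\{1,\Delta^{1/4}\}$.

*Binary outcomes.* Suppose $\rho\le\nu^{-3}$ and take $\sigma_0=\sqrt\nu$. Let $A\in[\nu^{3/2},2\nu^{3/2}]$ be a multiple of $\pi\lambda$. Now $X=(U,W,V,Z)$, where under $\mu$ the coordinate $V$ is independent and uniform on $[-A,A]$.

Let $\varphi(V\mid U,W)\le1/2$ be the conditional density of $V$ under $Q$. A treated individual has $Y=1$ with probability

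$$p_1(X)=4A\rho\,\varphi(V\mid U,W)\le2A\rho\le\min\{1/2,\nu^2\rho\}.$$

The measure of $(U,W,V)$ on the event $\{Y=1\}$ is $\rho Q$ restricted to $\{|V|\le A\}$. The law therefore belongs to $\mathcal P(\mu,\rho,\nu^2)$.

Since $\mathbb E\|\beta\|^2\le\nu^2$, we have $\|\beta\|^2\le\nu^{5/2}$ except with prior probability $\nu^{-1/2}$. Fix such a $\beta$. The Gaussian tail bound gives $\tau:=Q(|V|>A)\le2e^{-\sqrt\nu/4}$.

Compare one record with an ideal record. With probability $\rho$ the ideal record is a treated responder with $(U,W,V)\sim Q$ and uniform $Z$. Otherwise it is a blank. On $\{Y=1\}$ the squared Hellinger distance between the two is at most $\rho\tau$. On $\{Y=0\}$ their densities with respect to a blank are $1-Tp_1(X)$ and $1-\rho$. Both are at least $1/2$, so this part contributes at most

$$\mathbb E(Tp_1(X)-\rho)^2\le3A\rho^2.$$

The two trials of $n$ records are thus within total variation

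$$\big(\nu\tau+3A\nu\rho\big)^{1/2}\le C\nu^{-1/4}.$$

The ideal trial consists of the sample of Lemma 2 and ancillary data. The learner uses

$$g_j=\sin\big((\langle\hat\beta,U\rangle-V)/\lambda\big)\,\sin\langle e_j,U\rangle .$$

By the choice of $A$, we have $\mathbb E_\mu g_j=0$. Hence

$$AUUC(f_j)=\tfrac12\,\mathbb E_Q\big[g_j\mathbb 1_{|V|\le A}\big]=\tfrac\alpha2\,\Psi(z,e_j)+O(\tau).$$

All the approximation errors are $O(\nu^{-1/4})$, which is negligible against $\nu^{-1/8}$. Lemma 2 again gives average regret at least $c\min\{1,\Delta^{1/4}\}$.

*Fixing the instance.* In both constructions the selector was allowed to know $(v,h)$, which takes finitely many values. For at least one value, the Bayes regret is at least the average bound. That value determines $\mu$ and $\mathcal A$. The supremum of the regret over $P$ is at least the Bayes regret.

*Small $M$.* Let $2\le M<M_0$. Take the learner and the prior just constructed for $M_0$. Let $j^*(S)$ maximize the posterior mean of $AUUC(f_j)$. The Bayes regret is at most

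$$\sum_{j\le M_0}\mathbb E\big(AUUC(f_j)-AUUC(f_{j^*})\big)_+ .$$

So some fixed $j$ contributes at least $c\nu^{-1/8}/M_0$ to this sum. For the learner that returns the pair $(f_{j^*},f_j)$, choosing the first score is Bayes optimal, and the Bayes regret equals that term. Repeat one of the two scores to reach $M$. Since $M_0$ is an absolute constant, the proof is complete. ∎

### A.4 Proof of Proposition 1

Let $K=2k+1$, and let $\mu$ be uniform on a large finite set. Draw $K$ independent uniformly random sign functions $\xi_1,\dots,\xi_K$ on this set. Controls have $Y=0$. A treated individual has $Y=1$ with probability $2\rho\,\mathbb 1\{\sum_b\xi_b(X)>0\}$.

On each call, the learner draws a uniform index $b$. It builds a decoy that equals $\xi_b$ on the covariates of its input and has fresh random signs elsewhere. It returns $\xi_b$ and the decoy in random order, followed by $M-2$ constant scores.

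Let the size of the domain tend to infinity with $n$ fixed. By the law of large numbers, the $AUUC$ of the decoy tends to 0 in probability. That of $\xi_b$ tends to

$$\frac{\mathbb E|\epsilon_1+\dots+\epsilon_K|}{4K}\ge\frac c{\sqrt K},$$

where the $\epsilon_i$ are independent random signs.

Draw the indices of all $k+1$ calls in advance. With probability at least $1-k/K>1/2$, no refit uses the index of the original fit. On this event, $\xi_b$ and its decoy are exchangeable given $S$ and the other sign functions. The refits depend only on those other functions, the queries and fresh randomness. So the selector picks $\xi_b$ with conditional probability at most $1/2$.

For a large enough domain the average regret is therefore at least $c/\sqrt K$. Some realization of the sign functions attains this bound, and it fixes $\mathcal A$ and $P$. ∎

## Appendix B: Proofs of the Upper Bounds

### B.1 Blanking

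**Lemma 3.** *Let $1\le q\le n$ and $\varepsilon=\max_j|\hat u_j-AUUC(f_j^\circ)|$. The laws of $S^\circ$ and $S$ are within total variation $2q\rho/\sqrt\nu$, and $\mathbb E\varepsilon^2\le10L/(q\rho)$.*

*Proof.* The density of a blank with respect to $P$ is $\mathbb 1_{Y=0}/\mathbb P(Y=0\mid X,T)$. Under $P$ it has mean 1 and second moment

$$\mathbb E\big[1/\mathbb P(Y=0\mid X,T)\big]\le1+2\rho.$$

Let $\mathcal I,\mathcal I'$ be independent uniform $q$-subsets of the positions, and put $x=q\rho/\sqrt\nu$. Then

$$1+\chi^2(S^\circ\,\|\,S)\le\mathbb E(1+2\rho)^{|\mathcal I\cap\mathcal I'|}\le(1+2\rho q/n)^q\le e^{2x^2}.$$

The middle step expands the power over subsets of $\mathcal I$. A given subset of size $t$ lies in $\mathcal I'$ with probability at most $(q/n)^t$.

If $2x^2\le1$, the total variation is at most $\frac12\sqrt{4x^2}=x$. Otherwise it is at most $1\le2x$.

The removed records are i.i.d. from $P$ and independent of $S^\circ$. Each summand in (3) is bounded by 1 and has second moment at most $\rho$. Clipping cannot increase the error, and it ensures $\varepsilon\le2$. Bernstein's inequality and a union bound give

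$$\mathbb P(\varepsilon>t)\le2Me^{-q\rho t^2/5}\qquad(0\le t\le2).$$

Integrating, $\mathbb E\varepsilon^2\le5(L+1)/(q\rho)\le10L/(q\rho)$. ∎

### B.2 Proof of Theorem 2

Since $\Delta\le1$, we have $1\le L\Delta^{-2/3}\le\sqrt\nu\le\nu$. Hence $q\le n$ and $q\rho\le2L\Delta^{-2/3}$.

The benchmark in (2) takes values in $[-1,1]$. By Lemma 3, replacing $S$ by $S^\circ$ changes its expectation by at most $4q\rho/\sqrt\nu\le8\Delta^{1/3}$. The deployed score is within $2\varepsilon$ of the best $f_j^\circ$, and $2\,\mathbb E\varepsilon\le2\sqrt{10}\,\Delta^{1/3}\le7\Delta^{1/3}$. Adding the two terms gives the result. ∎

### B.3 Proof of Theorem 3

Every iterate satisfies $\theta\ge1$ and $\int\theta\le2$. Thus $|\int\theta\phi_f|=|\int(\theta-1)\phi_f|\le1$, and all estimation errors are at most 2.

Put $B=1+2\ln(1+\kappa)\le C\ln\kappa$. If $B\Delta>1$, the claim is trivial. Otherwise take $q=\lceil L/(\rho\sqrt{B\Delta})\rceil$, which is at most $n$ as in B.2.

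Since $1\le p\le1+\kappa$ and $\int p\le2$, every iterate has

$$D(\theta):=\int\big(p\ln(p/\theta)-p+\theta\big)\in[0,B].$$

*Step 3 does not increase $D$.* We have

$$D(\theta')-D(\theta'')=\int\Big(\theta''\ln\frac{\theta''}{\theta'}-\theta''+\theta'\Big)+\int(p-\theta'')\ln\frac{\theta''}{a\theta'}+\ln a\int(p-\theta'').$$

The first integrand is nonnegative. In the second, the logarithm is nonnegative and vanishes unless $\theta''=1\le p$. In the third term, either $a=1$, or $\ln a<0$ and $\int\theta''=2\ge\int p$. So all three terms are nonnegative.

*Step 2 makes progress.* Let $\gamma_j=\int(p-\theta)\phi_{f_j^\circ}$ and $\Gamma=\max_j|\gamma_j|$. Then $|d_j-\gamma_j|\le\varepsilon$ and $|d_j|\le2$ for all $j$. The chosen index satisfies $\Gamma\le|\gamma_j|+2\varepsilon$, so $\gamma_j^2\ge\Gamma^2/2-4\varepsilon^2$. Using $e^t\le1+t+t^2$ for $|t|\le1$ and $\int\theta\le2$,

$$D(\theta')-D(\theta)\le-\frac{d_j\gamma_j}4+\frac{d_j^2}8=\frac{(d_j-\gamma_j)^2-\gamma_j^2}8\le-\frac{\Gamma^2}{16}+\frac{5\varepsilon^2}8 .$$

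*Telescoping.* Let $\Gamma_i(S)=\max_j|\int(p-\theta_i(S))\phi_{f_j}|$, with $(f_j)=\mathcal A(S)$. We have shown

$$\mathbb ED(\theta_{i+1}(S))\le\mathbb E\Big[D(\theta_i(S^\circ))-\frac{\Gamma_i(S^\circ)^2}{16}\Big]+\frac58\,\mathbb E\varepsilon^2 .$$

The bracket is a randomized function of $S^\circ$ with values in $[-1/4,B]$. By Lemma 3, we may replace $S^\circ$ by $S$ in it at a cost of $CBq\rho/\sqrt\nu$. With our choice of $q$, this cost and $\mathbb E\varepsilon^2$ are both at most $C\sqrt{B\Delta}$. Hence

$$\frac1{16}\,\mathbb E\Gamma_i(S)^2\le\mathbb ED(\theta_i(S))-\mathbb ED(\theta_{i+1}(S))+C\sqrt{B\Delta}.$$

Averaging over $i=0,\dots,k$ gives

$$\mathbb E\Gamma_I(S)^2\le\frac{16B}{k+1}+C\sqrt{B\Delta}.$$

Jensen's inequality yields the stated bound. The selected score is within $2\Gamma_I(S)$ of the best one, which gives the bound on the regret. ∎
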